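# A Short Proof of Cross-Monotonicity for the Primal-Dual Spanning Tree Cost Shares

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

When many users are served by one network, its cost must be divided among them, and each user has a reason to understate what the service is worth to her. Moulin and Shenker [14] showed that this incentive disappears, even for coalitions, if prices come from a *cross-monotonic* cost sharing method, under which no user's share rises when more users are served. For optimal Steiner trees such a method need not exist, since the core may be empty [13]. One therefore shares the cost of a minimum spanning tree, which under the triangle inequality is at most twice as expensive [11].

Kent and Skorin-Kapov [9] found a cross-monotonic method for spanning trees. Jain and Vazirani [7] found a whole class, with one time-dependent weight function for each user. They run the primal-dual branching algorithm of Edmonds [4] and divide each growing dual variable in proportion to the current weights. Their main theorem [7, Theorem 3] says that these shares are cross-monotonic and add up to the cost of a minimum spanning tree. The work of Könemann, Leonardi and Schäfer [10] later extended the resulting factor 2 mechanism to Steiner forests.

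The proof in [7] has two parts. Budget balance is taken from the optimality proof for Edmonds' algorithm, which uses a linear programming relaxation, a reverse delete step and complementary slackness. Cross-monotonicity is taken from a comparison of the reachable sets in two runs. This comparison is stated without a detailed argument, and it does need one, since it fails for asymmetric costs (see Section 3).

A second line of work starts from Kruskal's algorithm [12]. It includes the folk rule [2, 5] and the obligation rules [16]. The shortest argument that we know in this line uses the decomposition of Norde, Moretti and Tijs [15], which writes a spanning tree game as a nonnegative combination of games with 0-1 costs. Each connected component of a 0-1 game that misses the root then shares one unit; see also [1, 3, 8]. This argument defines its own shares. To obtain the theorem of [7] from it, one must also show that the primal-dual run reproduces Kruskal's components. That correspondence is familiar, and the direct way to verify it is to follow the two algorithms from one merge to the next.

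In this paper we prove the theorem of [7] in full, for arbitrary symmetric nonnegative costs and arbitrary measurable nonnegative weight functions. The proof rests on one statement:

> *A set of users acquires its first tight outgoing edge exactly when the time equals the cost of its cheapest outgoing edge.*

We prove this by a short induction on the size of the set, and both halves of the theorem follow at once. The proof uses no linear programming, no reverse delete, and no correctness proof or simulation of a spanning tree algorithm. Ties and zero costs need no separate treatment. The only fact needed about minimum spanning trees is that they contain a cheapest edge of every cut.

Our contribution is this route to the theorem. The final count of components is the decomposition of [15] in integral form. If one takes Kruskal's components as the definition of the shares, our lemma is unnecessary and what remains is essentially the known argument. We do not claim to shorten that argument.

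Section 2 sets up the model, and Section 3 contains the proof. Section 4 derives the factor 2 guarantees for the metric Steiner tree and TSP games. The standard facts that we use are proved where they arise.

## 2. THE MODEL

Let $U$ be a finite set of *users* and let $r\notin U$ be the *root*. Every pair of vertices $u,v\in U\cup\{r\}$ is joined by an edge of cost $c_{uv}=c_{vu}\ge 0$. The triangle inequality is not assumed until Section 4. For $Q\subseteq U$, let $C(Q)$ be the cost of a minimum spanning tree on $Q\cup\{r\}$. The provider serves $Q$ over any such tree.

A *cost sharing method* assigns a share $\xi(Q,i)\ge0$ to each $i\in Q\subseteq U$. Users outside $Q$ pay nothing. The method is

1. **budget balanced** if $\sum_{i\in Q}\xi(Q,i)=C(Q)$ for every $Q$, and
2. **cross-monotonic** if $\xi(R,i)\le\xi(Q,i)$ whenever $i\in Q\subseteq R$.

User $i$ has a private utility $u_i'\geq 0$ and reports $u_i$. Her *benefit* is $u_i'$ minus her price if she is served, and $0$ otherwise. We ask a mechanism to have four properties.

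1. **No positive transfers** (NPT). Prices are nonnegative.
2. **Voluntary participation** (VP). Only served users pay, and they pay at most their reports.
3. **Consumer sovereignty** (CS). A sufficiently high report guarantees service.
4. **Group strategyproofness.** If a coalition misreports while everyone else is truthful, and no member's benefit falls, then no member's benefit rises.

**Mechanism $M(\xi)$.** Start with $Q=U$. While some $i\in Q$ has $u_i<\xi(Q,i)$, remove one such user. Serve the final set $Q$ at the prices $\xi(Q,i)$.

THEOREM 1 (Moulin and Shenker [14]). *If $\xi$ is cross-monotonic, then $M(\xi)$ satisfies NPT, VP and CS, and is group strategyproof.*

We include the standard proof (see also [6]). It is not used in the proof of the main theorem.

PROOF. Call a set $A$ *affordable* if $u_i\ge\xi(A,i)$ for all $i\in A$. While the current set $Q$ contains an affordable set $A$, each $i\in A$ has $\xi(Q,i)\le\xi(A,i)\le u_i$ and cannot be removed. So the output contains every affordable set. This gives CS, because $\{i\}$ is affordable when $u_i\ge\xi(\{i\},i)$. NPT and VP are immediate.

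Let $Q'$ be the output under truthful reports. Let $Q$ be the output after a misreport that harms no member of the coalition. Then $Q$ is affordable at the true utilities: coalition members still have nonnegative benefit, and the other users reported truthfully. Hence $Q\subseteq Q'$. Every user in $Q$ therefore pays at least her truthful price, and every user outside $Q$ has benefit $0$. Nobody gains. □

## 3. THE SPANNING TREE GAME

We first recall the method of [7]. Fix $Q\subseteq U$, and replace each edge on $Q\cup\{r\}$ by two opposite directed edges of the same cost. A *valid* set is a nonempty subset of $Q$. Each valid set $A$ carries a variable $y_A$.

The edge $(u\to v)$ *leaves* $A$ if $u\in A$ and $v\notin A$. The *load* of an edge is the sum of $y_A$ over the valid sets that it leaves, and the edge is *tight* if its load equals its cost. A valid set is *satisfied* if a tight edge leaves it, and *unsatisfied* otherwise. The inclusion-minimal unsatisfied sets are *active*.

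**Algorithm 2 (Dual growth)**

1. At time $0$, set every $y_A$ to $0$.
2. While some valid set is unsatisfied, raise the variables of all active sets at unit rate until a further edge becomes tight.

A tight edge leaves no active set, so it stays tight. Each iteration adds a tight edge, so the algorithm stops. We regard its final state as persisting at all later times. Edmonds' algorithm goes on to prune the tight edges to a tree, but the shares do not depend on that step.

For $i\in Q$, let $S_i(t)$ be the set of vertices reachable from $i$ along tight edges at time $t$. Let $T_i$ be the first time at which $r\in S_i(t)$. No tight edge leaves $S_i(t)$, and a tight path cannot escape from an unsatisfied set. Hence

$$
\begin{gathered}
t<T_i \text{ if and only if some unsatisfied set contains } i \text{ at time } t,\\
\text{and in that case } S_i(t) \text{ is the smallest such set.}
\end{gathered}
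\tag{1}
$$

In particular, $T_i$ is finite.

Each user $i$ is given a measurable weight function $f_i:[0,\infty)\to[0,\infty)$, which does not depend on $Q$. For $i\in A\subseteq U$, put

$$
\rho_t(A,i)=\frac{f_i(t)}{\sum_{j\in A}f_j(t)},
$$

with the convention that $\rho_t(A,i)=1/|A|$ if the denominator vanishes. These fractions sum to $1$ over $i\in A$, and $\rho_t(A,i)$ does not increase when $A$ is enlarged. The shares of Jain and Vazirani are

$$
\xi(Q,i)=\int_0^{T_i}\rho_t(S_i(t),i)\,dt. \tag{2}
$$

For a valid set $A$, let $m(A)$ be the least cost of an edge leaving $A$.

LEMMA 3. *A valid set $A$ is unsatisfied at time $t$ if and only if $t<m(A)$.*

PROOF. A nonempty intersection of unsatisfied sets is unsatisfied, so distinct active sets are disjoint. Loads therefore grow at rate at most $1$, and an edge that is tight at time $t$ costs at most $t$. Thus $A$ is unsatisfied at all times before $m(A)$.

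We show by induction on $|A|$ that $A$ is satisfied from time $m(A)$ on. Let $(u\to v)$ be a cheapest edge leaving $A$, and consider any time $s<m(A)$. By (1), $K=S_u(s)$ is an unsatisfied subset of $A$.

Let $B$ be a nonempty proper subset of $K$. All of $K$ is reachable from $u$, so some tight edge leaves $B$ (if $u\in B$) or enters $B$ (if $u\notin B$). Since costs are symmetric, $m(B)\le s$ in either case. By induction, $B$ is satisfied at time $s$.

Hence $K$ is active, and $(u\to v)$ leaves it. The load of this edge thus grows at unit rate throughout $[0,m(A))$, so the edge is tight from time $m(A)$ on. □

THEOREM 4. *For all symmetric nonnegative costs and all measurable nonnegative weight functions, the method (2) is cross-monotonic and budget balanced.*

PROOF. *Cross-monotonicity.* Let $i\in Q\subseteq R$, and use primes for the run on $R$. Take $t<T_i'$ and put $A=S_i'(t)\cap Q$. Every edge on $Q\cup\{r\}$ that leaves $A$ also leaves $S_i'(t)$. By Lemma 3,

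$$m(A)\ge m'(S_i'(t))>t,$$

so $A$ is unsatisfied at time $t$ in the run on $Q$. By (1), $t<T_i$ and $S_i(t)\subseteq A\subseteq S_i'(t)$. Passing from $Q$ to $R$ can therefore only shorten the interval and lower the integrand in (2).

*Budget balance.* Let $M$ be a minimum spanning tree on $Q\cup\{r\}$. For each valid $A$, the tree $M$ contains an edge of cost $m(A)$ with exactly one end in $A$. Otherwise, adding a cheapest such edge would close a cycle that crosses the cut again at a more expensive edge, and exchanging the two would give a cheaper tree.

Delete from $M$ the edges that cost more than $t$, and let $k(t)$ be their number. The tree falls into $k(t)+1$ pieces, of which $k(t)$ miss the root. By Lemma 3 and the preceding paragraph, a valid set is unsatisfied at time $t$ exactly when no surviving edge has just one end in it. This means that it is a union of rootless pieces.

By (1), the users with $t<T_i$ are those in the rootless pieces, and $S_i(t)$ is the piece containing $i$. Each rootless piece thus pays at total rate $1$, and

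$$
\sum_{i\in Q}\xi(Q,i)=\int_0^\infty k(t)\,dt=\sum_{e\in M}\int_0^{c_e}dt=C(Q).\qquad\square
$$

COROLLARY 5. *For the method (2), the mechanism $M(\xi)$ collects exactly $C(Q)$ from the set $Q$ that it serves. It satisfies NPT, VP and CS, and is group strategyproof.*

The proof of Theorem 4 also shows how to compute the shares from any minimum spanning tree. The pieces change at most $|Q|$ times, so each share is a sum of at most $|Q|$ integrals of the form $\int_a^b\rho_t(A,i)\,dt$. The mechanism runs in polynomial time whenever these integrals can be evaluated in polynomial time, as they can for rational costs and constant rational weights.

Can the symmetry of the costs be dropped? It cannot. Take two users $a,b$ with equal weights, and let the edges $(a\to b)$, $(a\to r)$, $(b\to a)$, $(b\to r)$ cost $1,2,4,4$ respectively. Alone, $a$ reaches the root at time $2$ and pays $2$. When $b$ is present, $\{b\}$ is the only active set between times $1$ and $4$. So $\{a,b\}$ stays unsatisfied until time $4$, although $m(\{a,b\})=2$, and formula (2) charges $a$ the amount $1+3/2>2$. Both Lemma 3 and cross-monotonicity fail.

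## 4. THE STEINER TREE AND TSP GAMES

Assume now that the costs also satisfy the triangle inequality. A mechanism is *2-approximately budget balanced* if its revenue covers the cost of the solution that it builds and is at most twice the optimal cost of serving the same users. In the Steiner tree game, a solution for $Q$ is a tree containing $Q\cup\{r\}$. In the TSP game, it is a tour through $Q\cup\{r\}$. The remaining results of [7] on these games follow by the usual doubling argument.

COROLLARY 6. *Let the costs be metric and let $\xi$ be the method (2). Then $M(\xi)$ for the Steiner tree game and $M(2\xi)$ for the TSP game are 2-approximately budget balanced and group strategyproof, and they satisfy NPT, VP and CS.*

PROOF. Both $\xi$ and $2\xi$ are cross-monotonic, so Theorem 1 applies. For the budget, we use two facts about a nonempty set $Q$.

1. Doubling a tree that contains $Q\cup\{r\}$ and shortcutting an Euler tour gives a tour of $Q\cup\{r\}$ of at most twice the cost of the tree.
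2. Deleting an edge from a tour of $Q\cup\{r\}$ leaves a spanning tree, so every such tour costs at least $C(Q)$.

In the Steiner tree game, the revenue $C(Q)$ pays exactly for a minimum spanning tree. Applying both facts to an optimal Steiner tree shows that $C(Q)$ is at most twice the optimum.

In the TSP game, the revenue is $2C(Q)$. By the first fact, it covers the tour built from a minimum spanning tree. By the second, it is at most twice the cost of an optimal tour. □
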